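# Team Pursuit on a Bounded-Degree Graph with Ground Sensors and a Small Speed Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the capture of an evader on a directed road network of out-degree at most $\Delta$, where $\Delta\ge2$. The network may have cycles, and only lower bounds on the evader's travel times are known. A team of pursuers enters late, learns about the evader only by visiting time-stamping sensors at the nodes, and can capture it only at a node. The pursuers share their readings instantly, may change course between nodes, and are at least $1+\varepsilon$ times as fast as the evader on every road. We ask how many pursuers guarantee capture on all such networks when their entrance delay is a small fixed fraction of the shortest escape time. We first show that, over arbitrary geodesic metrics, the answer is $(4(\Delta-1))^{1/\varepsilon}$ up to a factor depending only on $\Delta$. We then show that the answer is only polynomial when the pursuers fly in the Euclidean plane: for $\varepsilon\le1$, it lies between $\max\{\Delta,1/(2\sqrt\varepsilon)\}$ and $\Delta(28/\varepsilon)^C$, where $C$ is a large absolute constant. For the teams in our upper bounds, one shortest-path computation approximates the maximum entrance delay within a factor independent of the network.

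## 1 Introduction

A basic question in pursuit-evasion on graphs is how many pursuers are needed to guarantee capture. It has been studied both when the evader is always visible [1] and when it is invisible [13]; see [3] for a survey.

Here we ask this question for a road network equipped with unattended ground sensors. A sensor records when the evader passes, but a pursuer must travel to it to read the record. The pursuers therefore have to discover the evader's trail while trying to overtake it, and every wrong turn costs time. A team can split at a junction, but repeated splitting leaves fewer and fewer pursuers at the front.

Earlier work on this model treats Manhattan grids, for a single pursuer [11] and for cooperating pursuers [12]. For one pursuer on a general network, there are methods based on dynamic programming [2, 9], including a treatment of bounded evader speed [10]. Sundaram, Kalyanam and Casbeer [14] proved that the maximum entrance delay of one pursuer is NP-hard to approximate within any constant factor. They also introduced node-sweeping policies on trees, and proposed extending them to uncertain travel times and to several pursuers. We make both extensions, on networks that may contain cycles, assuming that the pursuers communicate and can turn between nodes. Our contributions, for out-degree at most $\Delta$ and speed ratio $1+\varepsilon$, are the following.

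First, we give a policy with which $\frac12(4(\Delta-1))^{1+1/\varepsilon}$ pursuers overcome a delay proportional to the shortest escape time, whatever the size of the network. This also approximates the team's maximum delay within a constant factor. Second, we prove that this number is optimal up to a factor depending only on $\Delta$, even on trees with known travel times. Third, we show that the exponential dependence disappears in the Euclidean plane, the natural setting for aerial pursuers. There, a team polynomial in $1/\varepsilon$ is sufficient and is also necessary.

The closest results outside this model concern collective tree exploration [8]. Dereniowski et al. [5] send successive waves of agents into an unknown tree with unit edges. They explore it in time proportional to its depth, with a team that grows polynomially with the number of nodes. Our first policy shares the idea of waves, and our lower bounds share with Disser et al. [6] the idea of an adversary that continues where agents are scarce. Potential functions are used for collective exploration in [4], and speed-limited servers in Euclidean space are studied in [7]. The difficulty here is to keep the team size independent of both the number of roads and their relative lengths. In the plane, we do so by a recursion over Lorentz frames.

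## 2 The Team Pursuit-Evasion Problem

Let $\mathcal R$ be a finite directed graph with a source node $s$. The out-neighbors of a node are its *children*, and nodes without children are *goals*. We assume that $s$ is not a goal and that some goal is reachable from $s$. The nodes are located in a geodesic metric space $(X,d_p)$, and several nodes may share a location. Any finite table of pursuer distances, as in [14], can be realized in this way by joining each pair of locations with a segment.

The evader passes $s$ at time $0$ and follows a walk that stops only at a goal. It may spend any finite time of at least $d_e(u,v)$ on an edge $(u,v)$. The sensor at each node is *green* until the evader first passes. From then on it is *red*, and it stores the time of the latest passage (its *stamp*).

A team of $k$ pursuers enters at $s$ at time $D$. Each pursuer moves in $X$ at speed at most $1$, may stop or turn anywhere, and reads the sensors at its location. Readings are shared instantly. *Capture* occurs if a pursuer is at a node, possibly a goal, when the evader reaches it.

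A *policy* assigns pursuer trajectories to every record of passage times at the nodes. It must be causal: if a second record would give the same readings along these trajectories before time $t$, then it is assigned the same trajectories up to time $t$. It is convenient to let the trajectories continue after a capture, an escape, or an impossible reading.

**Definition 1.** Let $\Delta\ge2$ and $\rho=1+\varepsilon>1$. A *$(\Delta,\rho)$-instance* is a network as above with out-degree at most $\Delta$, in which $d_e(u,v)>0$ and $d_e(u,v)\ge\rho\,d_p(u,v)$ for every edge. It is *Euclidean* if $X$ is the Euclidean plane. We write $L$ for the least $d_e$-length of a path from $s$ to a goal.

**Problem 1** (Maximum Pursuer Delay [14]). Given an instance and $k$, find the supremum $D^*$ of the delays at which some policy guarantees capture.

Clearly $D^*\le L$ for a team of any size. On the other hand, $\Delta$ pursuers can always tolerate some tiny delay, by flying to the children of $s$. We are interested in teams that can overcome any given head start once the goals are far enough away. By rescaling time, this is the following requirement.

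**Problem 2** (Team Size). Say that $k$ pursuers *suffice* for a class of instances if there is $c>0$ such that, on every instance in the class, they can guarantee capture whenever $D\le cL$. Find the least number $k(\Delta,\varepsilon)$ that suffices for all $(\Delta,1+\varepsilon)$-instances, and the least number $k_{\rm E}(\Delta,\varepsilon)$ that suffices for the Euclidean ones.

## 3 Team-Sweeping Policies

Both of our policies are team versions of the node-sweeping policies of [14].

**Definition 2** (Team-Sweeping Policy). Set $v_0=s$, $\theta_0=0$ and $T_0=D$. Step $n+1$ begins at time $T_n$. During this step, one or more pursuers, called *scouts*, are sent to each child of $v_n$. A scout that arrives stays there until the step ends. The step ends at the first time $T_{n+1}$ at which a scout reads, at its destination, a stamp larger than $\theta_n$. This node and stamp become $v_{n+1}$ and $\theta_{n+1}$, with ties broken arbitrarily.

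**Definition 3** (Overhead). Let $\ell_n=d_p(v_{n-1},v_n)$ and $\Lambda_n=\ell_1+\dots+\ell_n$. The policy has *overhead* $\kappa$ if $T_n\le D+(1+\kappa)\Lambda_n$ for all $n$, in every play without capture.

**Lemma 1.** *Consider a play without capture. If $v_n$ is not a goal, then step $n+1$ ends, and it does so when the first scout reaches $v_{n+1}$. Moreover, $\rho\Lambda_n\le\theta_n<T_n$ for all $n$.*

*Proof.* After time $\theta_n$, the evader reaches some child of $v_n$, so the step ends. A stamp cannot change while a scout is present, since that would be a capture. Thus the step ends on the first arrival at $v_{n+1}$, and every stamp is read strictly after it is made. Between times $\theta_n$ and $\theta_{n+1}$, the evader walks from $v_n$ to $v_{n+1}$. The triangle inequality gives $\theta_{n+1}-\theta_n\ge\rho\ell_{n+1}$. ∎

**Proposition 1.** *A team-sweeping policy with overhead $\kappa<\varepsilon$ guarantees capture whenever*
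$$D\le\Bigl(1-\frac{1+\kappa}{\rho}\Bigr)L .$$

*Proof.* In a play without capture, Lemma 1 gives $\theta_n<D+(1+\kappa)\theta_n/\rho$, and hence $\theta_n<L$. No $v_n$ is therefore a goal, and there are infinitely many steps. But each step raises $\theta_n$ by at least the smallest value of $d_e$, a contradiction. ∎

It remains to find policies with small overhead.

## 4 Team Size in General Metric Spaces

Throughout, let $b=2(\Delta-1)$ and $B=4(\Delta-1)$.

### 4.1 A Policy with Reserves

The following policy sends at most half of the available pursuers down wrong roads.

> **Algorithm 1** (one step, starting from the node $v$)
>
> 1. All pursuers fly to $v$ along shortest paths at full speed, and wait there.
> 2. For every $b$ pursuers that have reached $v$ in this step, one waiting pursuer leaves for each child of $v$, along a shortest path at full speed.

Since $b\ge\Delta$, enough pursuers are always waiting. Suppose that $k\ge b$, and let $N(x)$ be the number of pursuers within distance $x$ of $v$ when the step begins. The first scouts leave after a wait of $x_0=\min\{x:N(x)\ge b\}$. If the step ends at $w$ without capture, it lasts $x_0+\ell$, where $\ell=d_p(v,w)$. Let $N'(x)$ be the number of pursuers within distance $x$ of $w$ at that moment.

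**Lemma 2.** *Let $M=N(x+x_0)$. Then*
$$N'(x)\ge\begin{cases}\lfloor M/b\rfloor,&0\le x<\ell,\\ M/2,&\ell\le x<2\ell,\\ M,&x\ge2\ell.\end{cases}$$

*Proof.* Measure time from the start of the step. If $x<\ell$, then $\lfloor M/b\rfloor$ scouts leave for $w$ by time $x+x_0$, and they finish within $x$ of $w$.

Now let $x\ge\ell$, and consider the $M$ pursuers that start within $x+x_0$ of $v$. Those that have not reached $v$ finish within $x-\ell$ of it, and thus within $x$ of $w$. Those waiting at $v$ or sent to $w$ finish within $\ell$ of $w$. At most $(\Delta-1)M/b=M/2$ were sent to other children. These finish within $\ell$ of $v$, and thus within $2\ell$ of $w$. ∎

**Theorem 1.** *For $k\ge b$, Algorithm 1 has overhead*
$$\kappa^+=\frac{\ln B}{\ln\bigl((k+1)/b\bigr)}$$
*on every $(\Delta,\rho)$-instance.*

*Proof.* Let $H(N)=\max\{0,\ln((N+1)/b)\}$, and define
$$\Psi=\int_0^\infty\bigl(H(k)-H(N(x))\bigr)\,dx .$$
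This quantity is nonnegative, and it is zero when the team enters. We have $\lfloor M/b\rfloor+1\ge(M+1)/b$ and $M/2+1\ge(M+1)/2$. By Lemma 2, the difference $H(N(x+x_0))-H(N'(x))$ is therefore at most $\ln b$, $\ln2$ and $0$ on the three respective ranges. Also, $H(N(x))=0$ for $x<x_0$. The value after the step thus satisfies
$$\Psi'\le\Psi-x_0H(k)+\ell\ln(2b).$$
Summing over the first $n$ steps, the waits total at most $\Lambda_n\ln B/H(k)$. ∎

### 4.2 Optimality of the Team Size

The next result applies to all policies, whether or not they sweep.

**Theorem 2.** *Let $k\ge1$ and $\kappa^-=\ln B/\ln(eBk)$. For every $c>\max\{0,\,1-(1+\kappa^-)/\rho\}$, there is a $(\Delta,\rho)$-instance on which $k$ pursuers cannot guarantee capture with delay $D=cL$. The network is a tree, and the evader spends exactly $d_e$ on each edge.*

At every stage of the construction, the evader selects a length scale at which no pursuer is stationed. It then takes a branch of that length that is poorly covered. The proof is in Appendix A.

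**Corollary 1.** *For all $\Delta\ge2$ and $\varepsilon>0$,*
$$\frac1{eB}\,B^{1/\varepsilon}<k(\Delta,\varepsilon)\le\frac B2\,B^{1/\varepsilon}.$$

*Proof.* If $k=\lfloor bB^{1/\varepsilon}\rfloor$, then $k\ge b$ and $\kappa^+<\varepsilon$, so Proposition 1 applies. If $k\le B^{1/\varepsilon}/(eB)$, then $\kappa^-\ge\varepsilon$, so Theorem 2 applies to every $c>0$. ∎

**Corollary 2.** *If $k\ge b$ and $\kappa^+<\varepsilon$, then Problem 1 on $(\Delta,\rho)$-instances can be approximated within the factor $\rho/(\varepsilon-\kappa^+)$ by one shortest-path computation.*

*Proof.* Proposition 1 gives $(\varepsilon-\kappa^+)L/\rho\le D^*\le L$. ∎

For example, the network evaluated in [14] has $\Delta=3$ and speed ratio $2$. For these parameters $32$ pursuers suffice on all networks, and $255$ tolerate the delay $L/4$.

## 5 Team Size in the Euclidean Plane

In the plane, pursuers that fall behind can cut corners. If the trail has no corners to cut, they can predict where it is going. To exploit this at all length scales at once, we first solve a geometric problem that involves no sensors.

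### 5.1 The Shadowing Problem

**Definition 4** (Signal). A *signal* is a sequence $P_n=(t_n,v_n)\in\mathbb R\times\mathbb R^2$ with $|v_n-v_{n-1}|\le t_n-t_{n-1}$. The pair $P_n$ is revealed at time $t_n$. Points called *markers* move at speed at most $1$, using only the pairs revealed so far. Let $g_n$ be the distance from $v_n$ to the nearest marker at time $t_n$, and let
$$\tau_n=\sqrt{(t_n-t_{n-1})^2-|v_n-v_{n-1}|^2}.$$

We fix the following constants, which we have not optimized:
$$h=1/50,\qquad\delta=10^{-4},\qquad K=(16/\delta)^2,\qquad\gamma=1-10^{-4}.$$

**Proposition 2.** *For every integer $j\ge0$, there is a strategy for $K^j$ markers starting at $v_0$ such that, for every signal and every $N$,*
$$\sum_{n=1}^N\min\{g_n,\tau_n\}\le\gamma^j(t_N-t_0).$$

We prove this in Section 5.3.

### 5.2 Moving Frames

A *frame* is a vector $\beta\in\mathbb R^2$ with $|\beta|<1$. Put $\Gamma=(1-|\beta|^2)^{-1/2}$ and $\omega=1/(2\Gamma)$. Let $A$ be the linear map that stretches the direction of $\beta$ by $\Gamma$ and fixes the orthogonal direction. For $z=(t,p)$, define
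$$\sigma(z)=\Gamma(t-\beta\cdot p),\qquad y(z)=A(p-t\beta).$$
This is the usual Lorentz transformation, and direct calculation gives
$$\sigma^2-|y|^2=t^2-|p|^2,\qquad\sigma=2\omega t-\beta\cdot y.\tag{1}$$

Positions *in the frame $\beta$* are given by the coordinate $y$. Time is always measured by $t$, so the frame speed of a marker is $|dy/dt|$. At a fixed time, frame distances are at least Euclidean distances.

**Lemma 3.** *Let $t\ge0$.*

*(a) If $|p|\le t$, then $\max\{|y|,\ \omega t,\ \sqrt{t^2-|p|^2}\}\le\sigma\le2\omega t+|y|$.*

*(b) If $|y|\le\omega t$, then $|p|\le t$. Thus every motion with frame speed at most $\omega$ is feasible.*

*(c) For each $u\in\{(\pm1,0),(0,\pm1)\}$, there is a frame $\beta'$, called a neighbor of $\beta$, with*
$$\sigma'=\sigma\cosh h-(u\cdot y)\sinh h.$$
*It satisfies $\omega'\le e^h\omega$ and $|y|\le e^h|y'|+2\omega't\sinh h$. When $t=0$, it also satisfies $|y'|\le e^h|y|$.*

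*Proof.* For (a), note that $\sigma\ge\Gamma(1-|\beta|)t\ge\omega t$, and apply (1). For (b), the second identity in (1) gives $\sigma\ge|y|$, and the first then gives $|p|\le t$.

For (c), write the stated linear form as $at-f\cdot p$. Since $(\sigma,y)$ preserves the quadratic form in (1), we have $a^2-|f|^2=\cosh^2h-\sinh^2h=1$. Evaluating at $z=(1,0)$ gives $a\ge e^{-h}\Gamma$. Hence $\beta'=f/a$ is a frame with $\Gamma'=a$, and $\omega'\le e^h\omega$.

Put $\mu=u\cdot y$ and $\mu'=\mu\cosh h-\sigma\sinh h$, so that $\mu=\mu'\cosh h+\sigma'\sinh h$. Applying (1) in both frames gives $|y'|^2-\mu'^2=|y|^2-\mu^2$. Therefore
$$|y'|\le|y|\cosh h+|\sigma|\sinh h,\qquad|y|\le|y'|\cosh h+|\sigma'|\sinh h.$$
The claims follow from $|\sigma|\le2\omega t+|y|$ and $|\sigma'|\le2\omega't+|y'|$. ∎

By part (a), the sum of the $\tau_n$ over a piece of the signal is at most the increase in $\sigma$, in any frame. By part (c), one of the four neighbors improves this bound if the piece has appreciable displacement. Our strategy cuts the signal into pieces and tries all four neighbors on each.

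### 5.3 A Recursive Shadowing Strategy

**Definition 5** (Formation). A set of $K^j$ markers is a *$(j,r)$-formation* about a point if, for each $0\le l\le j$, at least $4^lK^{j-l}$ of them are within frame distance $\delta^lr$ of that point.

Suppose that a set of markers meets these counts for $1\le l\le j$. Take its nearest $4K^{j-1}$ markers and deal them in turn to four groups, in order of distance. Each group is then a $(j-1,\delta r)$-formation. We call this *splitting with radius $r$*.

**Lemma 4.** *Suppose that at time $t_0$ the markers are a $(j,r)$-formation about $v_0$ in the frame $\beta$. Then they have a strategy whose mean frame speed is always at most $2\omega$, such that for every signal and every $N\ge0$,*
$$g_0+\sum_{n=1}^N\min\{g_n,\tau_n\}\le\gamma^j\bigl(r+\sigma(P_N-P_0)\bigr).\tag{2}$$

*Proof.* We use induction on $j$, for all frames simultaneously. If $j=0$, the marker stays at rest in the frame. Then $g_0\le r$ and $\tau_n\le\sigma(P_n-P_{n-1})$, which gives (2). Now let $j\ge1$. Positions and distances refer to the frame $\beta$ unless stated otherwise.

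**The strategy.** We work in rounds. Round $i$ begins at an index $a_i$, where $a_1=0$, and has center $y_i=y(P_{a_i})$. It begins with four disjoint groups of *leaders*, each a $(j-1,\delta r_i)$-formation about $y_i$. For the first round, we obtain these by splitting with radius $r_1=r$. Write $x=\omega(t-t_{a_i})$.

1. The four groups are assigned to the four neighbors of $\beta$. By Lemma 3(c), each is a $(j-1,2\delta r_i)$-formation in its own frame. It runs the inductive strategy on the signal starting at $P_{a_i}$.
2. All other markers move toward $y_i$ at frame speed $\omega$ and stop there. The $K^j/64$ of them that start nearest to $y_i$ form the *cloud*. Let $R_i$ be the largest starting distance of a cloud marker from $y_i$.
3. Once $x\ge R_i$, the cloud expands. Its markers occupy the cell centers of an $m\times m$ subdivision of the square of side $x-R_i$ centered at $y_i$, where $m=K^{j/2}/8$.
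4. The round ends at the first index $n>a_i$ for which, at time $t_n$,
$$x\ge2R_i+4|y(P_n)-y_i|.\tag{3}$$
We then set $a_{i+1}=n$ and $r_{i+1}=x$. The new leaders are obtained by splitting the cloud about $y_{i+1}$ with radius $x$.

We check that the last splitting is possible. This is immediate if $x=0$. Otherwise, (3) shows that the cloud's square has half-side at least $x/4+|y_{i+1}-y_i|$. For $1\le l\le j$, it therefore contains the square of side $\delta^lx$ centered at $y_{i+1}$. The grid spacing is at most $x/m$, so this smaller square contains at least
$$\lfloor\delta^lm\rfloor^2=\bigl(16^lK^{(j-l)/2}/8\bigr)^2\ge4^lK^{j-l}$$
markers, as required.

Markers other than leaders have frame speed at most $\omega$, so their motion is feasible. By induction and Lemma 3(c), the leaders have mean speed at most $(2e^h+2\sinh h)e^h\omega\le3\omega$ in the frame $\beta$. They are a fraction $4/K$ of the markers, so the overall mean is at most $2\omega$.

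**Bounding the radii $R_i$.** Let $\bar d_i$ be the mean distance of all markers from $y_i$ at the start of round $i$, so that $\bar d_1\le r$. At least half of the markers are neither leaders nor in the cloud. Each of these starts at distance at least $R_i$, so $\bar d_i\ge R_i/2$. In a completed round, each of them gets closer to $y_i$ by at least $R_i$. The cloud and the leaders together add at most $(1/64+12/K)r_{i+1}\le r_{i+1}/32$ to the mean distance. Hence
$$\bar d_{i+1}\le\bar d_i-R_i/2+r_{i+1}/32+|y_{i+1}-y_i|.\tag{4}$$

Fix $N$, and let $q$ be the last round with $a_q\le N$. Put $f_i=a_{i+1}-1$ for $i<q$, and $f_q=N$. The intervals $[a_i,f_i]$ partition $\{0,\dots,N\}$. Define
$$z_i=P_{f_i}-P_{a_i},\qquad S=\sigma(P_N-P_0),\qquad Y=\sum_{i\le q}|y(z_i)|,\qquad E=\sum_{i<q}\sigma(P_{a_{i+1}}-P_{f_i}).$$
Then $E\ge0$ and $\sum_{i\le q}\sigma(z_i)=S-E$. Lemma 3(a) gives
$$\sum_{i<q}r_{i+1}\le S,\qquad\sum_{i<q}|y_{i+1}-y_i|\le Y+E.$$
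Summing (4) and using $\bar d_q\ge R_q/2$, we obtain
$$\sum_{i\le q}R_i\le2r+S/16+2Y+2E.\tag{5}$$

**Bounding the displacement from below.** Either $f_i=a_i$, or (3) fails at the index $f_i$. In both cases $\omega(t_{f_i}-t_{a_i})\le2R_i+4|y(z_i)|$. Lemma 3(a) then gives $\sigma(z_i)\le4R_i+9|y(z_i)|$. Summing and applying (5) yields $\frac34S\le8r+17Y+9E$. In particular,
$$Y+E\ge S/24-r/2.\tag{6}$$

**Bounding the cost.** For round $i$, choose $u$ in Lemma 3(c) with $u\cdot y(z_i)\ge|y(z_i)|/\sqrt2$. Apply the inductive hypothesis to the corresponding group of leaders. The indices in $[a_i,f_i]$ then contribute at most
$$\gamma^{j-1}\Bigl(2\delta r_i+\sigma(z_i)\cosh h-|y(z_i)|\frac{\sinh h}{\sqrt2}\Bigr)$$
to the left side of (2). Since $\cosh h\ge\sinh h/\sqrt2$, the total is at most
$$\gamma^{j-1}\Bigl(2\delta(r+S)+S\cosh h-(Y+E)\frac{\sinh h}{\sqrt2}\Bigr).$$
We have $\cosh h<1.00021$ and $0.0141<\sinh h/\sqrt2<0.0142$. By (6), the expression in parentheses is at most $0.01\,r+0.99983\,S\le\gamma(r+S)$. ∎

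Proposition 2 is the case $\beta=0$, $r=0$ of this lemma.

### 5.4 From Markers to Pursuers

**Theorem 3.** *Let $C=4\cdot10^5$ and $0<\kappa\le1$. On Euclidean $(\Delta,\rho)$-instances, there is a team-sweeping policy with overhead $\kappa$ that uses at most $\Delta(14/\kappa)^C$ pursuers.*

*Proof.* Let $\eta=\kappa/7$ and $M=1+\lceil2/\eta\rceil$. Let $j$ be the least integer with $\gamma^j\le\eta^{3/2}/2$. We simulate the $K^j$ markers of Proposition 2 on the signal $P_n=((1+\eta)\Lambda_n,v_n)$, and assign $M\Delta$ pursuers to each marker.

The scouting is done by a *crew* of $\Delta$ pursuers, chosen arbitrarily at the start. Step $n+1$ has three phases, of which the first two are skipped when $n=0$.

1. If $g_n<2\ell_n$, dismiss the crew. Wait until the marker nearest to $v_n$ has $\Delta$ of its own pursuers at its location, and make them the new crew.
2. The crew gathers at $v_n$ at full speed.
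3. One crew member flies to each child of $v_n$ at speed $1/(1+\eta)$. Any remaining members stay at $v_n$.

The clock of the simulation runs only in phase 3, during which pursuers outside the crew copy the velocities of their markers. In the other phases the markers are stationary, and these pursuers fly toward them at full speed.

By Lemma 1, phase 3 lasts $(1+\eta)\ell_{n+1}$. Thus $P_{n+1}$ is revealed at the correct time on the simulation clock. At that moment the whole crew is within $2\ell_{n+1}$ of $v_{n+1}$. It follows that phase 2 of step $n+1$ lasts at most $\min\{g_n,2\ell_n\}$.

Let $T$ be the time spent in phases 2 and 3 during the first $N$ steps. Since $\tau_n\ge\sqrt\eta\,\ell_n$, Proposition 2 gives
$$T\le(1+\eta)\Lambda_N+\frac2{\sqrt\eta}\gamma^j(1+\eta)\Lambda_N\le(1+\eta)^2\Lambda_N.$$

To bound the waiting time, consider the sum of the distances from all pursuers to their own markers. It starts at zero. In phases 2 and 3, only the crew can increase it, at a total rate of at most $2\Delta$. During a wait, it decreases at a rate of at least $(M-1)\Delta$. The total wait is thus at most $2T/(M-1)\le\eta T$. Hence
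$$T_N-D\le(1+\eta)^3\Lambda_N\le(1+\kappa)\Lambda_N.$$

Finally, $\ln K/\ln(1/\gamma)<2.4\cdot10^5$, so $K^j\le K(2/\eta)^{3.6\cdot10^5}$. Since $K<2^{35}$ and $M\le(2/\eta)^2$, the team has at most $\Delta(2/\eta)^C$ members. ∎

### 5.5 Necessity of a Polynomial Team

No fixed team works at all speed ratios, even in the plane.

**Theorem 4.** *Let $k\ge1$ and $\kappa=1/(4k^2)$. For every $c>\max\{0,\,1-(1+\kappa)/\rho\}$, there is a Euclidean $(2,\rho)$-instance on which $k$ pursuers cannot guarantee capture with delay $D=cL$. The network is a tree whose roads may cross and whose nodes may share locations. The evader spends exactly $d_e$ on each edge.*

The proof, in Appendix B, adds small random shifts to the construction for Theorem 2. These prevent the pursuers from finding the trail by skipping ahead.

**Corollary 3.** *For $\Delta\ge2$ and $0<\varepsilon\le1$,*
$$\max\Bigl\{\Delta,\frac1{2\sqrt\varepsilon}\Bigr\}\le k_{\rm E}(\Delta,\varepsilon)\le\Delta(28/\varepsilon)^C.$$
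*The team in the upper bound satisfies $\varepsilon L/(2\rho)\le D^*\le L$ on every Euclidean $(\Delta,\rho)$-instance.*

*Proof.* For the upper bound and the delay, apply Theorem 3 with $\kappa=\varepsilon/2$, and then Proposition 1. Theorem 4 rules out $k\le1/(2\sqrt\varepsilon)$. To rule out $k<\Delta$, let $s$ have $\Delta$ goals as children, at distinct locations and with equal travel times. For any $D>0$, one of them is unoccupied at time $L$. ∎

## 6 Conclusions and Future Work

We have shown that, on networks of bounded out-degree, any fixed speed advantage lets a bounded team of communicating pursuers overcome a delay proportional to the shortest escape time. The required team is exponential in $1/\varepsilon$ over general metrics, with base exactly $4(\Delta-1)$, and polynomial in the plane.

The planar result is asymptotic. Its exponent is very large, and Algorithm 1 uses far fewer pursuers at practical speed ratios. Determining the true planar exponent is open. Our policies also rely on instant communication and on changing course between nodes. It would be useful to know what removing these assumptions costs, and how the team must grow against several evaders that the sensors cannot distinguish.

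## Appendix A Proof of Theorem 2

### A.1 A Framework for Both Lower Bounds

Let $\kappa>0$ and $c>\max\{0,1-(1+\kappa)/\rho\}$. We may assume $c\le1$, since no team tolerates a delay above $L$. Choose $\eta\in(0,1/4)$ so small that
$$a:=\max\{0,\ \rho(1+\eta)-(1+\kappa-3\eta)\}<c\rho.$$
Then choose $\Lambda$ with $(c\rho-a)\Lambda>1+2\rho$. The *scales* are the numbers $(\eta/4)^i$ for $1\le i\le k$. Put $\xi=\frac\eta2(\eta/4)^k$, so that $2\xi\le\eta\ell$ for every scale $\ell$.

Both networks are trees built from *stages*. In stage $n\ge0$, the evader starts at a node $v_n$, selects a scale $\ell$, and reaches $v_{n+1}$ after a time between $\rho\ell$ and $\rho(1+\eta)\ell$. Here $v_0=s$. In the appendices, $\Lambda_n$ denotes the sum of the scales selected before $v_n$. The node $v_n$ is a goal if $\Lambda_n\ge\Lambda$, and otherwise begins a new stage. Thus $L\ge\rho\Lambda$.

Fix a policy with $D=cL$, and a nonincreasing function $F:\{0,\dots,k\}\to[0,1]$. If $N(x)$ pursuers are within distance $x$ of $v$ at time $t$, define
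$$\Phi(t,v)=\int_0^1F(N(x))\,dx\in[0,1].$$
For $r\ge0$,
$$\int_0^1F(N(x+r))\,dx\ge\Phi(t,v)-\int_0^rF(N(x))\,dx.\tag{7}$$
Since the pursuers have speed at most $1$, it follows that $t+\Phi(t,v)$ is nondecreasing in $t$.

**Lemma 5.** *Consider a route and times $D=t_0\le t_1\le\dots\le\infty$ such that no capture at $v_n$ or a later node occurs before $t_n$. Suppose that, whenever $t_{n+1}$ is finite,*
$$t_{n+1}+\Phi(t_{n+1},v_{n+1})\ge t_n+\Phi(t_n,v_n)+(1+\kappa-3\eta)\ell,\tag{8}$$
*where $\ell$ is the scale selected in stage $n$. Then the evader escapes.*

*Proof.* Summing (8) gives $t_n\ge c\rho\Lambda-1+(1+\kappa-3\eta)\Lambda_n$. If $\Lambda_n<\Lambda$, this exceeds $\rho(1+\eta)(\Lambda_n+1)$, by the choice of $\Lambda$. The evader therefore completes stage $n$ before time $t_n$. ∎

In both constructions, some pursuer is at $v_n$ at time $t_n$. The $k$ intervals $(\eta\ell,4\ell]$, one for each scale, are disjoint. Hence one of them contains no pursuer's distance from $v_n$, and the evader selects that scale. There are then $M\ge1$ *near* pursuers, within $\eta\ell$ of $v_n$, and all others are farther than $4\ell$. If some $t_n$ is infinite, the evader completes its route arbitrarily.

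### A.2 The Tree Metric

Take $\kappa=\kappa^-$. A stage begins with a binary tree with $k$ leaves, all at distance $\xi$ from $v_n$. There is one leaf for each scale $\ell$, and it has $\Delta$ children at distance $\ell$. These children are the candidates for $v_{n+1}$. The space $X$ is the whole tree, with its edges as segments, and $d_e=\rho\,d_p$.

Define the increasing concave function
$$H(q)=\begin{cases}Bq,&0\le q\le1/B,\\ 1+\ln(Bq),&q\ge1/B,\end{cases}$$
and take $F=1-H/H(k)$. Note that $\kappa=\ln B/H(k)$. For $M\ge1$ and $0\le q\le M/\Delta$, we have
$$H(q)+H(M-(\Delta-1)q)\le2H(M)-\ln B.\tag{9}$$
Indeed, if $q\ge1/B$, then both arguments on the left are at least $1/B$, and their product is at most $M^2/B$. If $q<1/B$, then $H(q)\le1\le H(M)-\ln B$.

Let $t_n$ be the first time a pursuer reaches $v_n$. Up to that time, no pursuer has gone below $v_n$, so the trajectories are the same for all routes through $v_n$. Let $N(x)$ count the pursuers within $x$ of $v_n$ at time $t_n$. Select $\ell$ as in Section A.1, and put $t'=t_n+\xi+\ell$.

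No pursuer can reach any of the $\Delta$ candidates $w$ before $t'$. The positions at time $t'$ therefore do not depend on which one the evader takes. Let $N_w(x)$ count the pursuers within $x$ of $w$ at time $t'$. A pursuer at distance $r$ from $v_n$ at time $t_n$ is then at distance $r+\xi+\ell$ from $w$, and so is at distance at least $r$ from $w$ at time $t'$. Thus $N_w(x)\le N(x)$, and for $x\le2\ell$ only near pursuers are counted by $N_w(x)$.

Let $0<x<\ell$. The balls of radius $x$ about the candidates are disjoint, so the mean $q$ of the numbers $N_w(x)$ is at most $M/\Delta$. Distinct candidates are $2\ell$ apart. Hence, for all but finitely many $x$,
$$N_w(2\ell-x)\le M-\sum_{w'\ne w}N_{w'}(x).$$
By concavity and (9), the mean over $w$ of $H(N_w(x))+H(N_w(2\ell-x))$ is at most $2H(M)-\ln B$. Integrating over $0<x<\ell$, we find a candidate $w$ with
$$\int_0^{2\ell}H(N_w(x))\,dx\le2\ell H(M)-\ell\ln B\le\int_0^{2\ell}H(N(x))\,dx+\eta\ell H(k)-\ell\ln B.$$
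Together with $N_w\le N$, this gives $\Phi(t',w)\ge\Phi(t_n,v_n)+(\kappa-\eta)\ell$.

The evader takes $v_{n+1}=w$. Since $t_{n+1}\ge t'\ge t_n+\ell$ and $t+\Phi(t,w)$ is nondecreasing, (8) holds. Lemma 5 completes the proof. ∎

## Appendix B Proof of Theorem 4

We use the framework of Section A.1 with $\kappa=1/(4k^2)$ and $F(N)=4^{-\lceil\log_2(N+1)\rceil}$. For $1\le M\le k$, this function satisfies $F(\lfloor M/2\rfloor)=4F(M)$ and $F(M)\ge\kappa$.

**The network.** Let $G$ be a large power of two, and let $O=(\xi/G)\{0,\dots,G-1\}^2$ be the set of *offsets*. A stage has three parts.

1. A complete binary tree rooted at $v_n$ has one leaf for each $o\in O$. This leaf is located at $v_n+o$, and all internal nodes are located at $v_n$.
2. Each such leaf is the root of a binary tree with one leaf for each scale. This entire tree is located at $v_n+o$.
3. The leaf for the scale $\ell$ has two children, located at $v_n+o\pm(\ell,0)$. These are the candidates for $v_{n+1}$.

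Since $|o|<\sqrt2\,\xi$, we can assign positive times $d_e\ge\rho\,d_p$ so that the stage takes at most $\rho(\ell+2\xi)$. Every route then ends by time $T=2\rho(\Lambda+1)$ and has at most $J=\lceil\Lambda(4/\eta)^k\rceil$ stages. A route is determined by its offsets and its *itinerary*, the sequence of its scales and signs. There are at most $(2k)^J$ itineraries.

**Choosing the offsets.** Draw $o_0,\dots,o_{J-1}$ independently and uniformly from $O$, and use $o_n$ in stage $n$ of every itinerary. Given an itinerary and $n$, the *reference trajectories* are those the policy assigns to the record of the route strictly before $v_n$. They do not depend on $o_n$.

Condition on all offsets other than $o_n$. From $v_n+o_n$ onward, the route has at most $2J$ successive locations, each uniformly distributed on a translate of $O$. A curve of length at most $T$ meets at most $1+TG/\xi$ points of such a translate. Consider the event that, for some itinerary and some stage, a reference trajectory meets one of these locations by time $T$. Its probability is at most
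$$(2k)^J\cdot J\cdot2J\cdot\frac{k(1+TG/\xi)}{G^2}.$$
Choose $G$, independently of the policy, so that this is less than $1$. Then fix offsets for which the event does not occur.

Let $t_n$ be the first time a pursuer reads a red sensor at $v_n$ or a later node of the route. Set $t_n=\infty$ if this does not happen by time $T$. By causality, the actual and reference trajectories agree up to $\min\{t_n,T\}$. By our choice of offsets, a finite $t_n$ is the first time, at or after the evader's passage through $v_n$, that a reference trajectory is at $v_n$. In particular, $t_n$ and the positions at that time do not depend on the later itinerary.

**Choosing the itinerary.** At time $t_n$, let $N(x)$ count the pursuers within $x$ of $v_n$. Select $\ell$ as in Section A.1, and put $t'=t_n+(1-2\eta)\ell$. At time $t_n$, every pursuer is at least $(1-2\eta)\ell$ from both candidates. Thus $t_{n+1}\ge t'$ for either sign.

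The reference trajectories for $v_{n+1}$ are the same for both signs. Consider their positions at time $t'$, and the vertical line through $v_n+o_n$. On one side of this line, the open half-plane contains at most $\lfloor M/2\rfloor$ near pursuers. The evader takes the candidate $w$ on that side.

Suppose that $t_{n+1}$ is finite, so that these are the actual positions at time $t'$. Let $N'(x)$ count the pursuers within $x$ of $w$ at that time. Since $(t'-t_n)+|w-v_n|\le2\ell$, we have $N'(x)\le N(x+2\ell)$ for all $x$. For $x<\ell$, we have $N(x+2\ell)=M$, whereas $N'(x)$ counts only near pursuers in the chosen half-plane. Hence $N'(x)\le\lfloor M/2\rfloor$ on this range. By (7),
$$\begin{aligned}\Phi(t',w)&\ge\int_0^1F(N(x+2\ell))\,dx+3\ell F(M)\\&\ge\Phi(t_n,v_n)-\eta\ell-2\ell F(M)+3\ell F(M)\\&\ge\Phi(t_n,v_n)+(\kappa-\eta)\ell.\end{aligned}$$
Since $t_{n+1}\ge t'=t_n+(1-2\eta)\ell$ and $t+\Phi(t,w)$ is nondecreasing, (8) holds. Lemma 5 completes the proof. ∎
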